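# EXPONENTIALLY MANY ROWS CORRECTED IN ONE STEP BY THE HEBBIAN RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hebbian rule $y\mapsto\operatorname{sgn}(yX^TX)$ is studied for sign matrices $X$ that are chosen rather than typical. For large $n$ there is an $X$ with $n$ columns and $2^{cn}$ distinct rows for which one application of the rule corrects any $\sqrt n/\log n$ errors in any row. It also corrects all but a fraction $1/n$ of the error patterns of each weight up to $n/\log n$. More generally, if this failure fraction is required at each weight up to $t\le n/5$, the largest number of distinct rows is $\exp\Theta(\min\{n,\ n^2/(t\log n)\})$. Arbitrary weights and thresholds can improve only the constant in the exponent.

Keywords: capacity, counting methods, discrepancy, error correction, Hebbian rule.

## 1. Introduction

Let $U=\{+1,-1\}$ and let $X$ be an $m\times n$ matrix over $U$. Its Hebbian rule is

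$$y\mapsto\operatorname{sgn}(yH),\qquad H=X^TX, \tag{1}$$

where sgn acts on each entry and $\operatorname{sgn}(0)=0$. Piret [1] showed by counting that, for most $X$, this rule restores a given row from most patterns of $\tau n$ errors when $m\approx\beta n/\log n$ and $\beta<(1-2\tau)^2/2$; see also McEliece et al. [2]. He also observed that the complete matrix, with $2^n$ rows, has all its rows preserved. Its rule is the identity, however, and corrects nothing. We ask how many rows a well-chosen $X$ can have if (1) must still correct errors.

Say that a mapping *corrects $x\in U^n$ up to $(t,\varepsilon)$* if, for every $t'\le t$, it sends to $x$ all but a fraction at most $\varepsilon$ of the words at Hamming distance $t'$ from $x$. Let $M(n,t,\varepsilon)$ be the largest $m$ for which some $X$ with $m$ distinct rows has every row corrected up to $(t,\varepsilon)$ by its own rule (1). For large $n$ and $1\le t\le n/5$ we prove

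$$\log M(n,t,1/n)=\Theta\!\left(\min\Big\{n,\ \frac{n^2}{t\log n}\Big\}\right), \tag{2}$$

with absolute constants. We also treat smaller values of $\varepsilon$, and we determine $\log M(n,t,0)$ within a factor $O(\log^2(n/t))$.

The closest earlier construction known to us is that of Fiete, Schwab and Tran [3], who split the positions into blocks decoded by majority. This amounts to repeating the columns of a complete matrix. For $\varepsilon=1/n$ it gives $\log m$ of order $n\log(n/t)/\log n$, so its rate tends to zero at $t=n/\log n$, where (2) gives a positive rate. For $\varepsilon=0$ and $t=\sqrt n/\log n$ it gives $\log m$ of order $\sqrt n\log n$, where we obtain order $n$. Hillar and Tran [4] correct errors in one step on $2^{\Theta(\sqrt n)}$ words, with weights not given by (1). Chaudhuri and Fiete [5] reach a positive rate at a constant error fraction, using hidden units and repeated updates. The absence of error correction for random $X$ with $m\gg n$ is discussed in [6].

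There are two difficulties. First, the diagonal of $H$ supports every error: to correct a single error in position $s$ of a row $x$, one needs $x_s(xH)_s>2m$. Second, it is not enough to find many stable words for a given matrix, because storing these words changes the matrix.

After the preliminaries of Sec. 2, Sec. 3 overcomes the first difficulty by counting the stable words of a rule with thresholds. Section 4 overcomes the second by mixing these words with others that restore the prescribed weights and produce the thresholds. The error correction is derived in Sec. 5, and Sec. 6 gives the matching upper bound.

Logarithms are natural, Ent is the Shannon entropy, and $\mathcal H$ is the binary entropy function. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The letters $c$ and $C$ denote positive absolute constants, which may vary from line to line.

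## 2. Two lemmas on sign vectors

We use Spencer's theorem [7]: given $r$ linear forms in $v\le r$ variables, with coefficients in $[-1,1]$, some element of $U^v$ makes all of them at most $C\sqrt{v\log(2r/v)}$ in absolute value. We need a counting version, which we prove by his pigeonhole method.

**Lemma 1:** Let $\alpha>0$ be small enough and let $p$ be large enough in terms of $\alpha$. Consider at most $2p$ linear forms in at most $p$ variables. Assume that the coefficients of each form are at most $p^{-1/2}$ in absolute value and have sum of squares at most $2\alpha$. Then a fraction at least $e^{-\alpha^2p}$ of the sign vectors make all the forms at most $\alpha^{1/4}$ in absolute value.

**Proof:** Adding dummy variables, we may assume that there are $p$ of them. Let $x$ be uniform in $U^p$. Divide each form by $\alpha^{1/4}$ and round it to the nearest integer. By Hoeffding's inequality, the result has absolute value at least $i\ge1$ with probability at most $2\exp[-(i-\frac12)^2/(4\sqrt\alpha)]$. Its entropy is therefore at most $\alpha^{12}$. Hence all the rounded values are constant on some set $Y$ of density at least $\exp(-2\alpha^{12}p)$.

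By the bounded differences inequality, two subsets of $U^p$ at distance $r$ have densities whose product is at most $e^{-r^2/p}$. So for at least half of the $x\in Y$ there is an $x'\in Y$ with $-x'$ at distance at most $\alpha^5p$ from $x$. The vector $(x-x')/2$ agrees with $x$ except for at most $\alpha^5p$ zeros, and every form is at most $\alpha^{1/4}/2$ in absolute value on it. Spencer's theorem replaces the zeros by signs while changing each form by at most $C\sqrt{\alpha^5\log(4/\alpha^5)}\le\alpha^{1/4}/2$.

Each resulting sign vector comes from at most $e^{p\mathcal H(\alpha^5)}$ words $x$. The required fraction is thus at least $\frac12\exp[-2\alpha^{12}p-p\mathcal H(\alpha^5)]\ge e^{-\alpha^2p}$. $\square$

From now on $F$ is the field with $2^B$ elements, Tr is its trace to the binary field, $G=F\times F$ and $p=|G|=4^B$. Vectors of length $p$ are functions on $G$. Put

$$\chi_\xi(s)=(-1)^{\operatorname{Tr}(\xi_1s_1+\xi_2s_2)},\qquad \hat x(\xi)=p^{-1/2}\sum_s x_s\chi_\xi(s).$$

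This transform is an orthogonal involution.

Fix distinct nonzero $\lambda_1,\dots,\lambda_N\in F$. Choose independently and uniformly a permutation $\pi$ of $F$ and functions $\varphi_i:F\to U$, and define

$$\beta_0=1,\qquad \beta_i(\xi)=\varphi_i(\xi_2)(-1)^{\operatorname{Tr}(\lambda_i\xi_1\pi(\xi_2))}\quad(1\le i\le N). \tag{3}$$

For $i\ge1$ these are Maiorana–McFarland functions [8]. Summing first over $\xi_1$ shows that $\hat\beta_i$ takes its values in $U$. For $i\ne i'$, the product $\beta_i\beta_{i'}$ has the same form, with some $\lambda\neq0$ and a uniform $\varphi$.

**Lemma 2:** For any $g:G\to[-1,1]$ and any $0\le i<i'\le N$, the inequality

$$\big|\widehat{g\beta_i\beta_{i'}}\big|_\infty\le3\log p \tag{4}$$

fails with probability at most $2e/p^2$.

**Proof:** The value of the transform at $s$ is $Z=\sum_{v\in F}\pm g_v(\pi(v))$, with independent uniform signs and

$$g_v(y)=2^{-B}\sum_{u\in F}g(u,v)(-1)^{\operatorname{Tr}(u(\lambda y+s_1))}.$$

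Parseval's identity gives $\sum_yg_v(y)^2\le1$. Using $\cosh a\le1+a^2$ for $|a|\le1$ and expanding the product, we get

$$\mathbb E\,e^{\pm Z}\le\mathbb E\prod_v\big[1+g_v(\pi(v))^2\big]\le\sum_j\binom{2^B}{j}\frac{(2^B-j)!}{(2^B)!}\le e .$$

Markov's inequality and the union bound over $s$ finish the proof. $\square$

## 3. Counting the stable words of a rule with thresholds

Let $\alpha=2^{-b}$ with $b<B$, and let $\Lambda$ be an additive subgroup of $F$ of order $1/\alpha$. Put

$$S=\{\xi\in G:\operatorname{Tr}(\lambda\xi_1\xi_2)=0\text{ for all }\lambda\in\Lambda\},\qquad d=|S|.$$

Let $P$ be the orthogonal projection on the vectors whose transform vanishes outside $S$. We have $1_S(\xi)=\alpha\sum_{\lambda\in\Lambda}(-1)^{\operatorname{Tr}(\lambda\xi_1\xi_2)}$, and each summand with $\lambda\ne0$ has the form (3). Hence

$$\text{every entry of }P-\alpha I\text{ is at most }p^{-1/2}\text{ in absolute value.} \tag{5}$$

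In particular $|d-\alpha p|\le\sqrt p$. For large $p$, the rows of $P-\alpha I$ have squared norm at most $2\alpha$.

We now count stable words by averaging over the thresholds. First-moment counts of stable states for random weights go back at least to Gardner [9], and states with a positive margin are studied rigorously in [10]. Here the weights $P$ are fixed, and we must also keep all transforms bounded.

**Theorem 3:** There are constants $\alpha=2^{-b}\le1/32$ and $A$ with the following property. For every large $B$, there are a vector $\theta\in\mathbb R^p$ with $|\hat\theta|_\infty\le A$ and at least $e^{\alpha p}$ words $x\in U^p$ satisfying

$$|\hat x|_\infty\le A,\qquad x_s(xP+\theta)_s\ge8\alpha\quad\text{for all }s. \tag{6}$$

**Proof:** In this proof, $o(\cdot)$ refers to letting first $p\to\infty$ and then $\alpha\to0$. We construct a random word $x$, bound its entropy, and measure the set of thresholds that suit it.

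*The random word.* By lemma 1, at least $2^de^{-\alpha^2p}$ vectors $u\in U^S$, extended by zero, satisfy $|\hat u|_\infty\le\alpha^{1/4}$. Draw $u_0,\dots,u_{39}$ independently and uniformly among them, and define $z$ by $\hat z=\sum_j2^ju_j$. Different choices give different $z$. Thus

$$zP=z,\qquad |z|_\infty\le2^{40}\alpha^{1/4},\qquad\|z\|^2\le4^{40}d,\qquad\operatorname{Ent}(z)\ge27\alpha p. \tag{7}$$

The entries of $z$ are multiples of $2^{-B}$ in $(-1,1)$. We round them one binary digit at a time, as in [11]. Start with $\zeta=z$. For $j=B,B-1,\dots,0$, let $T$ be the set of positions where $1+\zeta_s$ is an odd multiple of $2^{-j}$. Add to $\zeta$ a vector $2^{-j}u$, where $u\in U^T$, extended by zero, satisfies

$$|u(P-\alpha I)|_\infty\le\alpha^{1/4},\qquad|\sqrt\alpha\,\hat u|_\infty\le\alpha^{1/4}. \tag{8}$$

By (5) and lemma 1, a fraction at least $e^{-\alpha^2p}$ of $U^T$ satisfies (8). For $j>b$ choose $u$ by a fixed rule, and call $z'$ the vector reached after these stages, so that $|z'-z|_\infty\le\alpha$. For $j\le b$ choose $u$ uniformly subject to (8). The final vector $x$ lies in $U^p$. Summing (8) over the stages and using $xP=z+(x-z)(P-\alpha I)+\alpha(x-z)$, we obtain

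$$|\hat x|_\infty\le2^{40}+2\alpha^{-1/4},\qquad|xP|_\infty\le(2^{40}+3)\alpha^{1/4}. \tag{9}$$

*Its entropy.* Fix $z$. Unrestricted uniform signs in the last $b+1$ stages would produce the product law on $U^p$ with mean $z'$. The law of $x$ is therefore at most $e^{(b+1)\alpha^2p}\le e^{\alpha p}$ times this product law. It also has mean $z'$, since (8) is symmetric in $u$. The logarithm of the product law is affine in $x$, and $\mathcal H((1+a)/2)\ge\log2-a^2/2-a^4$. Together with (7), these facts give

$$\operatorname{Ent}(x\mid z)\ge\mathbb E\sum_s\mathcal H\Big(\frac{1+z'_s}2\Big)-\alpha p\ \ge\ p\log2-\tfrac12\mathbb E\|z\|^2-2\alpha p. \tag{10}$$

Let $g$ be a standard Gaussian vector. Under the product law, Hoeffding's lemma gives

$$\mathbb E\,e^{\|(x-z')P\|^2/4}=\mathbb E\,e^{\langle x-z',\,gP\rangle/\sqrt2}\le\mathbb E\,e^{\|gP\|^2/4}=2^{d/2}.$$

Under the actual law, the left side is at most $e^{\alpha p}2^{d/2}$. Jensen's inequality yields $\mathbb E\|(x-z')P\|^2\le6\alpha p$, and hence $\mathbb E\|xP-z\|^2\le7\alpha p$.

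For $\xi\in S$, subtract from $\hat z(\xi)$ the integer nearest to $\hat x(\xi)$. These $d$ integers have average mean square at most 12, and together with $x$ they determine $z$. An integer variable $Z$ has entropy at most $\mathbb EZ^2+\log\sum_ie^{-i^2}\le\mathbb EZ^2+1$. Thus $\operatorname{Ent}(z\mid x)\le13d\le14\alpha p$. With (7) and (10), this gives

$$\operatorname{Ent}(x)=\operatorname{Ent}(x\mid z)+\operatorname{Ent}(z)-\operatorname{Ent}(z\mid x)\ge p\log2-\tfrac12\mathbb E\|z\|^2+11\alpha p. \tag{11}$$

*The thresholds.* For each possible $x$, put $r_s=x_s(xP)_s-8\alpha$. By (9), $|r|_\infty=o(1)$. The box

$$\{\theta:\ -r_s\le x_s\theta_s\le1\text{ for all }s\}$$

lies in $[-1,1]^p$, has volume $\prod_s(1+r_s)$, and consists of vectors satisfying the second condition in (6). Its centre is $\theta^0=[(1+8\alpha)x-xP]/2$, and $|\hat\theta^0|_\infty\le|\hat x|_\infty$.

For $\theta$ uniform in the box, condition on the absolute values of the entries of $\theta-\theta^0$. Their signs are uniform, so lemma 1 applies to the entries of $\sqrt\alpha(\hat\theta-\hat\theta^0)$. Consequently, with $A=2^{40}+3\alpha^{-1/4}$, the part $\Theta(x)$ of the box where $|\hat\theta|_\infty\le A$ occupies a fraction at least $e^{-\alpha^2p}$ of it.

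Now $\sum r_s=\|xP\|^2-8\alpha p$ and $\sum r_s^2\le\|xP\|^2+64\alpha^2p$. Since $\log(1+r_s)\ge r_s-(\frac12+o(1))r_s^2$, we have

$$\log\operatorname{vol}\Theta(x)\ge\big(\tfrac12-o(1)\big)\|xP\|^2-(8+o(1))\alpha p.$$

Also $\mathbb E\|xP\|^2\ge\mathbb E\|z'P\|^2\ge\mathbb E\|z\|^2-o(\alpha p)$, and $\|z\|^2=O(\alpha p)$ by (7). Therefore

$$\mathbb E\log\operatorname{vol}\Theta(x)\ge\tfrac12\mathbb E\|z\|^2-9\alpha p. \tag{12}$$

The terms in $\|z\|^2$ cancel between (11) and (12). By Jensen's inequality,

$$\sum_x\operatorname{vol}\Theta(x)\ge\exp\big[\operatorname{Ent}(x)+\mathbb E\log\operatorname{vol}\Theta(x)\big]\ge2^pe^{\alpha p}.$$

The cube $[-1,1]^p$ has volume $2^p$, so one of its points lies in at least $e^{\alpha p}$ of the sets $\Theta(x)$. $\square$

## 4. Completion to a Hebbian matrix

Fix $\alpha$, $A$ and $\theta$ as in theorem 3, and put

$$q=\frac{19p}{20d},\qquad w(\xi)=\frac1{20}+q\,1_S(\xi),\qquad f=q\hat\theta .$$

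Then $1/(2\alpha)\le q\le1/\alpha$, $\sum_\xi w(\xi)=p$ and $|f|_\infty\le qA$. We choose three further constants, in this order: an odd integer $J\ge\max\{9,3A/\alpha\}$, a large multiple $N$ of $J$, and a large integer $D$. Put $\delta=1/D$. Finally, $p$ is taken large.

We consider *long words* $\mathbf x=(x^0,\dots,x^N)$, made of $N+1$ components in $U^p$, and write $\hat{\mathbf x}(\xi)=(\hat x^0(\xi),\dots,\hat x^N(\xi))$. For a probability law on long words, put $\Gamma(\xi)=\mathbb E\,\hat{\mathbf x}(\xi)^T\hat{\mathbf x}(\xi)$. To *symmetrize* a long word is to translate all its components by one uniform element of $G$ and to multiply it by a uniform sign. The second moment matrix $\Sigma$ of the symmetrized law satisfies

$$\Sigma_{(i,s),(i',s')}=\frac1p\sum_\xi\Gamma_{ii'}(\xi)\chi_\xi(s+s'),\qquad\widehat{\mathbf y\Sigma}(\xi)=\hat{\mathbf y}(\xi)\Gamma(\xi)\ \text{ for all }\mathbf y. \tag{13}$$

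The *margins* of $\mathbf y$ are the entries of the componentwise product of $\mathbf y$ and $\mathbf y\Sigma$. Symmetrization only permutes them. We shall build a law, supported on two kinds of words, for which all margins are at least 4.

*Words of the first kind.* By lemma 2, we can fix the functions (3) so that, for all pairs $i<i'$, (4) holds for $g=f/(qA)$ and also for $g=f\hat x/(qA^2)$ with at least half of the words $x$ of theorem 3. For each such $x$, consider

$$R(x)=\frac1N\big(\widehat{\beta_if\hat x}\big)_{1\le i\le N}\in\mathbb R^{Np}.$$

We have $\|R(x)\|^2\le(qA)^2p/N$. Rounding its entries to the nearest integers gives a vector whose absolute values sum to at most $V=\lceil4(qA)^2p/N\rceil$. There are at most $2^V\binom{Np+V}{V}=\exp O(p\log N/N)$ such integer vectors, and this is less than $\frac12e^{\alpha p/2}$ when $N$ is large. Hence at least $e^{\alpha p/2}$ of the words have the same rounded vector. Call their set $\mathcal C$ and fix $x^*\in\mathcal C$. Then

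$$|R(x)-R(x^*)|_\infty\le1\quad\text{for all }x\in\mathcal C. \tag{14}$$

The words of the first kind are $(x,\hat\beta_1,\dots,\hat\beta_N)$ with $x\in\mathcal C$. They share equally a total mass $\delta$. We write $\mathbb E_{\mathcal C}$ for the average over $\mathcal C$.

*Words of the second kind: component 0.* Put $v(\xi)=w(\xi)-\delta\,\mathbb E_{\mathcal C}\hat x(\xi)^2$. For small $\delta$ we have $w-1/40\le v\le w$. We define a measure on words $y\in U^p$ for which the integral of $\hat y(\xi)^2$ is exactly $v(\xi)$.

Let $\xi\notin S$. By (5), the number of triples $(a_1,a_2,a_3)\in S^3$ with sum $\xi$ is

$$\frac1p\sum_s\Big(\sum_{a\in S}\chi_a(s)\Big)^3\chi_\xi(s)\ge\frac{d^3}p-p^{3/2}\ge\frac{d^3}{2p}.$$

The members of such a triple are distinct, since $\xi\notin S$. The word

$$y=\tfrac12(\chi_\xi-\chi_{a_1}-\chi_{a_2}-\chi_{a_3})=-\operatorname{sgn}(\chi_{a_1}+\chi_{a_2}+\chi_{a_3}) \tag{15}$$

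is a mixture state in the sense of Amit, Gutfreund and Sompolinsky [12]. Give it the *label* $\xi$, and spread the mass $4v(\xi)/p$ equally over the triples. This produces the required integral at every $\xi\notin S$.

Each triple has mass at most $2/(5d^3)$, and each $a\in S$ occurs in at most $3d^2$ triples. The words (15) therefore contribute at most $3p/(10d)$ to the integral at $a$, whereas $v(a)\ge19p/(20d)$. Supply the difference by the word $y=\chi_a$, with label $a$ and with mass equal to this difference divided by $p$.

By Parseval's identity, the total mass is $p^{-1}\sum_\xi v(\xi)=1-\delta$. Every label has mass at least $1/(10p)$. A word with label $\xi$ has $\hat y(\xi)=\kappa_\xi\sqrt p$, where $\kappa_\xi$ is $1$ on $S$ and $1/2$ elsewhere. All these words satisfy

$$y_s(yP)_s\ge\tfrac12\ \text{ for all }s,\qquad\sum_\xi|\hat y(\xi)|\le2\sqrt p. \tag{16}$$

*Words of the second kind: the other components.* We complete $y$ by the components

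$$y^i=\omega\,h_i\,\beta_i(\eta)\,\chi_\eta,\qquad1\le i\le N, \tag{17}$$

where $\eta\in G$, $\omega\in U$ and $h\in U^N$ are drawn as follows.

For each $\xi$, set aside a mass $1/(10p)$ of the words with label $\xi$. On this part, take $\eta=\xi$ and give $\omega$ a mean $\bar\omega_\xi$, to be chosen below. On the remaining mass, $\eta$ and $\omega$ are independent and uniform. Each value of $\eta$ then has total mass $(1-\delta)/p$.

Split $\{1,\dots,N\}$ into $J$ groups of equal size. Given $\eta$, and independently of $y$ and $\omega$, draw $\sigma\in\{1,3\}$ from a law depending on $\eta$. Assign one sign to each group, uniformly among the assignments with sum $\sigma$, and let $h_i$ be the sign of the group containing $i$. Write $\mathbb E_\xi$ for the expectation given $\eta=\xi$. Then $\mathbb E_\xi h_i=\mathbb E_\xi\sigma/J$. Moreover $\mathbb E_\xi h_ih_{i'}$ is $1$ within a group, and between groups it is

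$$\frac{\mathbb E_\xi\sigma^2-J}{J(J-1)}\in\Big[-\frac1J,\,0\Big]. \tag{18}$$

*Choice of the parameters.* Adding the contributions of the two kinds, we find for $1\le i,i'\le N$

$$\Gamma_{00}=w,\qquad\Gamma_{0i}=\beta_i\Big[\delta\,\mathbb E_{\mathcal C}\hat x+\frac{\bar\omega_\xi\,\kappa_\xi\,\mathbb E_\xi\sigma}{10J}\Big],\qquad\Gamma_{ii'}=\beta_i\beta_{i'}\big[\delta+(1-\delta)\mathbb E_\xi h_ih_{i'}\big], \tag{19}$$

where all functions are evaluated at $\xi$. Choose the law of $\sigma$ so that

$$(1-\delta)\,\mathbb E_\xi\sigma^2=5-\delta J^2-J^2f(\xi)\hat x^*(\xi)/N^2. \tag{20}$$

This is possible because, for large $N$ and small $\delta$, the required value of $\mathbb E_\xi\sigma^2$ lies in $[1,9]$. Next choose $\bar\omega_\xi\in[-1,1]$ so that the bracket in $\Gamma_{0i}$ equals $f(\xi)/N$. This is possible once $qA/N+\delta A\le1/(20J)$. We then have

$$\Gamma_{0i}=\frac{\beta_if}N,\qquad\sum_{i'=1}^N\beta_{i'}\Gamma_{i'i}=\beta_i\Big[\frac{5N}{J^2}-\frac{f\hat x^*}N\Big]. \tag{21}$$

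*The margins.* Let $\mathbf x$ be of the first kind, so that $\hat{\mathbf x}=(\hat x,\beta_1,\dots,\beta_N)$. By (13) and (21), component 0 of $\mathbf x\Sigma$ is

$$x/20+q(xP+\theta).$$

By (6), the margins there are at least $8\alpha q\ge4$. Component $i\ge1$ of $\mathbf x\Sigma$ is $(5N/J^2)\hat\beta_i$ plus the $i$th component of $R(x)-R(x^*)$. By (14), the margins there are at least $5N/J^2-1\ge4$.

Now let $\mathbf y$ be of the second kind. Component 0 of $\mathbf y\Sigma$ is

$$y/20+q\,yP+\omega\sigma f(\eta)\chi_\eta/J.$$

By (16), the margins there are at least $q/2-3qA/J\ge4$. In component $i\ge1$, the components (17) contribute to each margin at least

$$\frac NJ\Big[(1-\delta)\Big(1-\frac4J\Big)-3\delta\Big]\ge\frac N{3J},$$

by (18) and (19). By (16) and (21), component 0 contributes at most $2qA/N$ in absolute value. These margins are thus also at least 4 when $N$ is large.

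*The entries of $\Sigma$.* Within component 0, $\Sigma$ equals $I/20+qP$, whose off-diagonal entries are $O(p^{-1/2})$ by (5). Within any other component it is the identity, since $\Gamma_{ii}=1$. For $i\ne i'$, (18)–(21) express $\Gamma_{ii'}$ as $\beta_i\beta_{i'}$ times a linear combination of $1$, $f$ and $f\hat x^*$, with bounded coefficients independent of $\xi$. The transform of $\beta_i\beta_{i'}$ has values in $U$, and the other two terms are covered by (4). So, by (13), all off-diagonal entries of $\Sigma$ are $O(\log p/\sqrt p)$. The entries of $\Gamma$ are bounded, so the rows of $\Sigma$ have bounded norm by Parseval's identity.

It remains to pass from a probability law to a matrix with distinct rows.

**Theorem 4:** There is an integer $k_0$ with the following property. For every $k=4^jk_0$ with $j\ge0$, there is a matrix $X_0$ over $U$, with $k$ columns and $m_0\ge2^{ck}$ distinct rows, such that $Q=X_0^TX_0/m_0$ satisfies

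$$x_s(xQ)_s\ge3,\qquad|Q_{ss'}|\le\frac{C\log k}{\sqrt k}\quad(s'\ne s),\qquad\sum_{s'}Q_{ss'}^2\le C \tag{22}$$

for every row $x$ and every position $s$.

**Proof:** Let $k=D(N+1)p$. Form a random row by concatenating $D$ long words. One of them, in a uniformly chosen place, is uniform among the words of the first kind. The others are independent words of the second kind, drawn from the normalized measure. Symmetrize the $D$ long words independently.

Each long word then has the law constructed above, and distinct long words are uncorrelated because of their independent signs. The second moment matrix of the row is therefore block diagonal with blocks $\Sigma$. With respect to this matrix, every possible row has margins at least 4. No row has probability greater than $1/|\mathcal C|\le e^{-\alpha p/2}$.

Draw $m_0=\lfloor e^{\alpha p/6}\rfloor$ rows independently. With probability tending to one, they are distinct and, by Hoeffding's inequality, every entry of $Q$ is within $k^{-2}$ of its expectation. This gives (22). $\square$

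## 5. Errors corrected by the resulting rule

Take $X_0$ from theorem 4 with $k\le n/4$, and put $\ell=\lfloor n/(2k)\rfloor\ge n/(4k)$. Repeat each column $\ell$ times. Extend each row to length $n$ in two ways, by a block of $+1$ and by a block of $-1$. The resulting matrix $X$ has $m=2m_0$ distinct rows. The entries of $H$ between the last block and the other positions vanish. The last block has length at least $n/2$ and is decoded by majority, so it is restored from any $t\le n/5$ errors.

Let $x$ be a row of $X$ and let $s$ be a position outside the last block. Put $a_i=x_sx_iH_{is}/m$, except that $a_i=0$ on the $\ell$ copies of the column to which $s$ belongs. By (22),

$$\sum_ia_i\ge2\ell,\qquad\sum_ia_i^2\le C\ell,\qquad|a_i|\le\frac{C\log k}{\sqrt k}. \tag{23}$$

If $y$ differs from $x$ on the set $T$, then

$$\frac{x_s(yH)_s}m\ge-\ell+\sum_ia_i-2\sum_{i\in T}a_i . \tag{24}$$

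This leads to the following theorem.

**Theorem 5:** Let $n$ be large and $1\le t\le n/5$. If

$$\log n\le L\le\frac{\max\{t,\sqrt n\}}{\log^2n}, \tag{25}$$

then

$$\log M(n,t,e^{-L})\ge c\min\Big\{n,\frac{n^2}{tL}\Big\}. \tag{26}$$

Moreover,

$$\log M(n,t,0)\ge c\min\Big\{n,\frac{(n/t)^2}{\log^2(n/t)}\Big\}. \tag{27}$$

**Proof:** In each case let $K$ be the minimum on the right, and let $c_1\le1/4$ be a small constant. If $c_1K<k_0$, the matrix made of the two constant rows suffices. Otherwise choose $k=4^jk_0$ in $(c_1K/4,\,c_1K]$. The matrix $X$ above then has $\log m\ge cK$.

For (26), let $T$ be a uniform set of $t'\le t$ positions. The mean of $\sum_{i\in T}a_i$ is at most $\frac15\sum_ia_i$. By (23) and (24), position $s$ can fail only if this sum exceeds its mean by at least $\ell/10$. Bernstein's inequality remains valid for sampling without replacement [13, Theorem 4]. It bounds the probability of this event by

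$$\exp\Big[-c\min\Big\{\frac{\ell n}t,\ \frac{\ell\sqrt k}{\log k}\Big\}\Big].$$

We have $\ell n/t\ge L/(4c_1)$. By (25), $n/\sqrt K=\max\{\sqrt n,\sqrt{tL}\}\ge L\log n$, and so $\ell\sqrt k/\log k\ge L/(4\sqrt{c_1})$. For small $c_1$ the probability is at most $e^{-2L}$. The union bound over at most $n\le e^L$ positions gives (26).

For (27), we have $\log k\le2\log(n/t)$, and hence $t\sqrt k\log k\le2\sqrt{c_1}\,n$. For small $c_1$, (23) then gives $2\sum_{i\in T}|a_i|<\ell$ whenever $|T|\le t$. The right side of (24) is thus always positive. $\square$

For $t=\lfloor n/\log n\rfloor$ and $L=\log n$ in (26), and for $t=\lfloor\sqrt n/\log n\rfloor$ in (27), we have $K=n$. Taking the same $c_1$ in both cases gives a single matrix with $2^{cn}$ distinct rows and both properties stated in the abstract.

## 6. An upper bound for arbitrary weights

A *threshold rule* is a mapping $y\mapsto\operatorname{sgn}(yW-\theta)$, where $W$ is any real $n\times n$ matrix and $\theta$ is any real vector. We show that such a rule can correct a code only if each coordinate of the code is separated by a wide margin, and that this limits the entropy. The second step uses linear tilts of a measure, a device familiar from localization methods [14].

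**Theorem 6:** Let $1\le L\le t\le n/5$. If a threshold rule corrects every word of $\mathcal X\subset U^n$ up to $(t,e^{-L})$, then

$$\log_2|\mathcal X|\le\frac{200\,n^2}{tL}.$$

**Proof:** Put $\tau=t/n$. We may assume $\tau L\ge200$, since the bound is otherwise trivial. Flip the entries of a word of $\mathcal X$ independently with probability $\tau/2$. By the Chernoff bound, the rule fails with probability at most $e^{-L}+e^{-t/6}\le2e^{-L/6}$. Put $\rho=1-\tau$.

Let $\mu$ be a law on $\mathcal X$ under which $x_s$ is not constant, and put

$$\gamma=\gamma^{(s)}=\tfrac12\big(\mathbb E_\mu[x\mid x_s=1]-\mathbb E_\mu[x\mid x_s=-1]\big).$$

We first show that

$$\|\gamma^{(s)}\|^2\ge\tau L/28. \tag{28}$$

Define $\psi(x)_i=\rho(x_i-x_s\gamma_i)/(1+|\gamma_i|)$. The conditional means of $\psi(x)$ given $x_s=1$ and given $x_s=-1$ coincide. Hence some $x\in\mathcal X$ satisfies $x_s(\psi(x)W-\theta)_s\le0$. Fix this $x$, and let $\nu$ be the product law on $U^n$ with mean $\psi(x)$. Under $\nu$, the mean of $x_iy_i$ lies in $[0,\rho]$ and differs from $\rho$ by at most $2|\gamma_i|$.

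In particular, each $y_i$ has variance at least $\tau$. The centred variable $Z=x_s((y-\psi(x))W)_s$ therefore satisfies

$$\mathbb EZ^4\le(3+4/\tau)(\mathbb EZ^2)^2\le5(\mathbb EZ^2)^2/\tau.$$

Combining $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$ with $(\mathbb E|Z|/2)^2\le\nu(Z\le0)\,\mathbb EZ^2$ gives $\nu(Z\le0)\ge\tau/20$. This also holds when $Z$ is identically zero. The rule fails whenever $Z\le0$. Comparing $\nu$ with the original error law by the Cauchy–Schwarz inequality, we obtain

$$\Big(\frac\tau{20}\Big)^2\le2e^{-L/6}\prod_i\Big(1+\frac{4\gamma_i^2}{1-\rho^2}\Big)\le2\exp\Big(-\frac L6+\frac{4\|\gamma\|^2}\tau\Big).$$

Since $1/\tau\le L$ and $L\ge1000$, we have $\log(800/\tau^2)\le L/42$, and (28) follows.

Now put $K=\tau L/30$, and let $\mu$ maximize

$$\Phi(\mu)=K\operatorname{Ent}(x)-\sum_s\operatorname{Ent}(x_s)$$

over the laws on $\mathcal X$. Let $V$ be its covariance matrix. For small real $u$, the function $\mu(x)[1+u(x_i-\mathbb E_\mu x_i)]$ is again a law. The second derivative of $\Phi$ along this family is nonpositive at $u=0$, that is,

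$$-KV_{ii}+\sum_{s:\,V_{ss}>0}V_{is}^2/V_{ss}\le0.$$

Summing over $i$ and using $V_{is}=V_{ss}\gamma_i^{(s)}$, we get

$$\sum_{s:\,V_{ss}>0}V_{ss}\big(\|\gamma^{(s)}\|^2-K\big)\le0.$$

By (28), this sum must be empty. So $\mu$ is concentrated on one word and the maximum of $\Phi$ is zero. For the uniform law on $\mathcal X$, this gives $K\log|\mathcal X|\le n\log2$. $\square$

Under (25), either $L\le t$ and theorem 6 applies, or $tL<n$ and the bound $M\le2^n$ suffices. For $\varepsilon=0$ we may take $L=t$. Together with theorem 5, this gives

**Corollary 7:** For large $n$, $1\le t\le n/5$ and $L$ satisfying (25),

$$\log M(n,t,e^{-L})=\Theta\big(\min\{n,\ n^2/(tL)\}\big),$$

with absolute constants. The same order holds for the largest code corrected up to $(t,e^{-L})$ by any threshold rule. For $\varepsilon=0$, the lower bound (27) is within a factor $O(\log^2(n/t))$ of the optimum, both for (1) and for arbitrary threshold rules.

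The case $L=\log n$ is (2).

## 7. Conclusion

For typical rows, the Hebbian rule stores a number of words of order $n/\log n$. For chosen rows, one step of the same rule decodes a code of positive rate. With a failure fraction $1/n$ at each weight up to $t$, this is possible exactly when $t=O(n/\log n)$. Throughout the range of corollary 7, tying the weights to the stored words by $H=X^TX$ costs only a constant factor in the rate.

The estimate (24) allows the diagonal to act entirely against the decoder. Theorem 5 therefore also holds for $H-\kappa I$ with any $0\le\kappa\le m$, which covers the zero-diagonal rule of [2] and the intermediate rules mentioned in [1].

The construction is not explicit, and its constants are extremely small. The upper bound is weaker when the failure fraction tends to zero more slowly than every power of $n$. We also leave open whether the logarithms in (27) can be removed.

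## REFERENCES

[1] Ph. Piret, Analysis of the Hebbian rule by counting methods, Philips J. Res. **45**, No. 6 (1991).

[2] R.J. McEliece, E.C. Posner, E.R. Rodemich and S.S. Venkatesh, The capacity of the Hopfield associative memory, IEEE Trans. Inf. Theory **33**, 461–482 (1987).

[3] I. Fiete, D.J. Schwab and N.M. Tran, A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding, arXiv:1407.6029 (2014).

[4] C. Hillar and N.M. Tran, Robust exponential memory in Hopfield networks, arXiv:1411.4625 (2014).

[5] R. Chaudhuri and I. Fiete, Associative content-addressable networks with exponentially many robust stable states, arXiv:1704.02019 (2017).

[6] J. Rocchi, D. Saad and D. Tantari, High storage capacity in the Hopfield model with auto-interactions: stability analysis, J. Phys. A **50**, 465001 (2017).

[7] J. Spencer, Six standard deviations suffice, Trans. Am. Math. Soc. **289**, 679–706 (1985).

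[8] R.L. McFarland, A family of difference sets in non-cyclic groups, J. Combin. Theory A **15**, 1–10 (1973).

[9] E. Gardner, Structure of metastable states in the Hopfield model, J. Phys. A **19**, L1047–L1052 (1986).

[10] D. Minzer, A. Sah and M. Sawhney, On perfectly friendly bisections of random graphs, Ann. Probab. **52** (2024).

[11] L. Lovász, J. Spencer and K. Vesztergombi, Discrepancy of set-systems and matrices, Eur. J. Combin. **7**, 151–160 (1986).

[12] D.J. Amit, H. Gutfreund and H. Sompolinsky, Spin-glass models of neural networks, Phys. Rev. A **32**, 1007–1018 (1985).

[13] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. **58**, 13–30 (1963).

[14] Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, Proc. 63rd IEEE Symp. on Foundations of Computer Science (2022).
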